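# NEAREST-NEIGHBOUR MARKOV CHAIN SCHEMES FOR DEGENERATE BELLMAN EQUATIONS: THE OPTIMAL ORDER FOR CONTROLLED DRIFT, AND CONVERGENCE IN THE PLANE FOR CONTROLLED DIFFUSION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study difference equations given by controlled Markov chains that move only to the $2d$ nearest points of a lattice of mesh $h$. A smooth function bounding the mean exit time is assumed to exist. Suppose that only the drift is controlled, and that the drift, the boundary data and a square root of the diffusion matrix are Lipschitz. Then, in every dimension $d\ge2$, there is such a chain whose cost is within $O(h)$ of any $C^4$ solution. The diffusion matrix may be singular and need not be diagonally dominant. For linear problems the order $h$ cannot be improved unless that matrix is diagonal. Finally, in the plane, five-point chains exist that converge even when the diffusion matrix is controlled, provided that the coefficients are continuous and the problem has a $C^2$ solution or satisfies a comparison principle. No rate is obtained in this last case.

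---

We consider the boundary value problem

$$\min_{u\in U}\{L^uV(x)+k(x,u)\}=0\ \text{ in }D,\qquad V=B\ \text{ on }\partial D, \tag{$*$}$$

where $L^u\phi=a(x):\nabla^2\phi+f(x,u)\cdot\nabla\phi$. Here $D\subset\mathbb R^d$ is bounded and open, $d\ge2$, $U$ is a compact metric space, and $a$ is non-negative definite. A maximum can be treated by changing signs.

Kushner [1] proposed difference formulas whose coefficients are transition probabilities. His Example 1 uses the five steps $\pm e_1,\pm e_2,e_1+e_2$, under the conditions $a_{11},a_{12}\ge0$ and $a_{22}>2a_{12}+h/2$. These conditions admit $a_{11}=1$, $a_{12}=2$, $a_{22}=5$. Yet no consistent formula of positive type with these steps can have $a_{12}>a_{11}$. The explanation is that the mixed difference in formula (10) of [1], as printed, tends to $V_{x_1x_2}+V_{x_1x_1}$. This suggests a question. Can other probabilities on so small a stencil give the right cost, and if so, how accurately?

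The answer is no if the formula must be consistent at each point, as is usual [2]. Motzkin and Wasow [3] showed that no fixed stencil then serves all elliptic operators, and the width required is studied in [4], [5], [6]. The general first-order schemes of positive type, the semi-Lagrangian ones [7], reach across $h^{-1/2}$ lattice spacings. Feng and Lewis [8] keep a narrow stencil for uniformly elliptic equations by giving up monotonicity.

We keep the probabilities and give up pointwise consistency. Parts I and II give a weaker condition and a way of verifying it. Part III shows that, for Lipschitz coefficients and smooth solutions, nearest neighbours give the same first-order accuracy as the wide stencils. Part IV shows that this order is the best possible. Part V allows $a$ to depend on the control, in the plane.

The closest earlier results known to me come from homogenization. Anisotropic operators are limits of isotropic ones [9], and square resistor lattices can have non-diagonal effective conductivity [10]. These results concern linear, non-degenerate equations in divergence form. Consistency up to a corrector is the idea of Evans [11], and it is used for monotone finite elements with isotropic diffusion in [12]. We also borrow grid layouts of graphs [13], slowly varying metrics [14], and the coated discs of Hashin and Shtrikman [15]. The constants in our constructions are large, and no claim of practical efficiency is made.

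## I. Markov Chain Schemes and a Weak Form of Consistency.

The functions $a,f,k,B$ are bounded, continuous and defined for all $x\in\mathbb R^d$. Let $\|\phi\|$ be the largest supremum of the derivatives of $\phi$ of orders $0$ to $4$ (to $5$ in Part V). Except in Part IV, we assume that there is a smooth $W$, with $\|W\|<\infty$, such that

$$L^uW\le-1\quad\text{on }\bar D\text{ for all }u. \tag{1}$$

If $a_{22}>0$ on $\bar D$, as in [1], an exponential in $x_2$ will do.

A *scheme* assigns to each site $x\in h\mathbb Z^d$ a compact set $U(x)\subset U$. For $u\in U(x)$ it assigns probabilities $p(x,y|u)$ on the points $y=x\pm he_i$, and a time $\Delta t(x,u)\ge0$, all continuous in $u$. It is chosen without reference to $k$ and $B$. The difference equations on $D_h=D\cap h\mathbb Z^d$ are

$$V_h(x)=\min_{u\in U(x)}\Big\{\sum_yp(x,y|u)V_h(y)+\Delta t(x,u)k(x,u)\Big\}, \tag{2}$$

with $V_h=B$ outside $D$. Write $G^uw(x)=\sum_yp(x,y|u)w(y)-w(x)$.

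**Example 1.** Let $L=(\partial_1+\partial_2)^2$, and call $x=(i,j)h$ even or odd according to $i-j$. From an even site move by $he_1$ or $-he_2$. From an odd site move by $-he_1$ or $he_2$. Give each move probability $1/2$, and let $\Delta t=h^2/8$. This is not consistent at any point. However, put $\psi(x)=x\pm(h/4)(1,-1)$, with the plus sign at even sites. The steps of $\psi$ are $\pm(h/2)(1,1)$, so that $G(\phi\circ\psi)=\Delta t\,(L\phi+O(h))$.

The example leads to the following conditions, which are required only at sites near $\bar D$.

**(C1)** For each $\phi$ there is a lattice function $\phi_h$ with $|\phi_h-\phi|\le\varepsilon\|\phi\|$ and $G^u\phi_h\le\Delta t\,(L^u\phi+\varepsilon\|\phi\|)$ for all $u\in U(x)$.

**(C2)** There is a $\beta$ with $|\beta|\le C$ and $G^u\beta\le C\Delta t-h^2$ for all $u\in U(x)$.

**(C3)** For each $u_*\in U$ there is a $Z$ with $|Z|\le\varepsilon$, and at each site a $u\in U(x)$, such that $G^uZ\le\varepsilon\Delta t$, and $G^uZ\le-\Delta t$ if $\operatorname{dist}(u,u_*)>\varepsilon$.

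Condition (C3) says that each control can be used for almost all of the time. It holds with $Z=0$ when $U(x)=U$.

We use viscosity solutions with the boundary condition in the viscosity sense, as in [16]. The *comparison principle* is the statement that every upper semicontinuous subsolution is below every lower semicontinuous supersolution in $D$.

**Lemma 1.** *Let (1) and (C1)–(C3) hold, with $\varepsilon\to0$ as $h\to0$, and let $h$ be small.*

*(a) Equation (2) has a unique solution, to which the Jacobi and Gauss–Seidel iterations converge. If the constant in (C2) does not depend on $h$, then $n$ sweeps multiply the maximum error by at most $C(1-ch^2)^n$.*

*(b) If $U(x)=U$, $B$ is Lipschitz, and $V$ solves $(*)$ with $\|V\|<\infty$, then $|V_h-V|\le C(\varepsilon+h)(\|V\|+\operatorname{Lip}B)$.*

*(c) If the comparison principle holds, or if $(*)$ has a solution that is $C^2$ near $\bar D$, then $V_h$ converges to the solution locally uniformly in $D$.*

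*Proof.* (a) By (C1), $G^uW_h\le-\Delta t/2$ on $D_h$. So $Y=\beta+2CW_h+\text{const}$ satisfies $1\le Y\le C'$ and $G^uY\le-h^2$. The right side of (2) is therefore a contraction with factor $1-h^2/C'$ in the norm $\max|w|/Y$. The same is true of a Gauss–Seidel sweep, by induction along the sweep.

(b) The iteration is monotone, so $V_h$ lies between any subsolution and any supersolution of (2). Let $\phi=V$ and $\delta=C(\varepsilon+h)(\|V\|+\operatorname{Lip}B)$, and add a constant to $W_h$ so that $W_h\ge1$. For large $C$, condition (C1) shows that $\phi_h+\delta W_h$ is a supersolution and that $-(-\phi)_h-\delta W_h$ is a subsolution.

(c) Comparison with multiples of $W_h$ bounds the $V_h$. Let $\overline V$ and $\underline V$ be their upper and lower relaxed limits. Multiply $\beta$ by a small constant, so that $|\beta|\le\varepsilon$ and $G^u\beta<\varepsilon\Delta t$.

Let $\overline V-\phi$ have a strict maximum at $x_0$, where either $x_0\in D$ or $\overline V(x_0)>B(x_0)$. Suppose that $L^{u_*}\phi+k(\cdot,u_*)<0$ at $x_0$. Put $w=\phi_h+\beta+\lambda Z$, with $\lambda=1+\sup|L^u\phi+k|$. Along a subsequence, $V_h-w$ has maxima at sites of $D_h$ tending to $x_0$. At these sites the control in (C3) gives

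$$0\le G^uV_h+\Delta t\,k\le G^uw+\Delta t\,k<0,$$

which is impossible. Hence $\overline V$ is a subsolution. The same argument with $w=-(-\phi)_h-\beta$ shows that $\underline V$ is a supersolution.

The comparison principle now gives $\overline V=\underline V$. If instead $V$ is a $C^2$ solution, take $W\ge1$ and use the strict super- and subsolutions $V\pm\delta W$ as test functions. This gives $\overline V\le V\le\underline V$. Q.E.D.

## II. Drawing a Network in the Lattice.

A *network* of mesh $H$ and constant $M$ is a graph whose nodes have positions in $\mathbb R^d$, with these properties.

- Each node has at most $2d$ links, of length at most $MH$.
- Each ball of radius $H$ contains at most $M$ nodes, and each ball of radius $MH$ contains at least one.
- If $d=2$, the links are segments that meet only at common ends. If $d\ge3$, coincident nodes and parallel links are allowed.

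The network carries control sets $U(v)$, transition probabilities $q$ along its links, and times $t\ge0$. Conditions (C1)–(C3) make sense for it, with $t$ and $H$ in place of $\Delta t$ and $h$.

**Lemma 2.** *There is an integer $K=K(M,d)$ such that a network of mesh $H=Kh$ satisfying (C1)–(C3) gives a scheme satisfying them. The constant in (C2) is multiplied by a bounded factor. The number $\varepsilon$ increases by $o(1)$, and by $O(h)$ if $a$ and $f$ are Lipschitz in $x$. Each control set of the scheme is either $U$ or one of the $U(v)$.*

*Proof.* Divide space into the cubes of $H\mathbb Z^d$, and move the nodes slightly into general position. Each face is crossed by a bounded number of links. Number them, in their order along the face if $d=2$, and assign to the $i$-th a fixed rational interior point of the face.

In each cube we now have a graph of bounded size, with degrees at most $2d$ and prescribed terminals. It can be drawn in the cube by axis-parallel polygonal arcs with rational corners, meeting only at common nodes. For $d\ge3$ this is because finitely many segments do not disconnect an open cube. For $d=2$ we deform the given plane drawing. Only finitely many graphs with labelled terminals occur. Fix one drawing of each, and let $K$ be a common denominator.

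Each node $v$ has become a site $\hat v$ within $O(h)$ of it. Each link $l$ has become a lattice path of $n_l\le n_0$ steps, where $n_0$ depends only on $M$ and $d$. Define the scheme as follows.

- At $\hat v$, enter the path $l$ with probability $n_lq_l/\nu$, where $\nu=\sum_ln_lq_l$, and put $\Delta t=t/\nu$.
- Inside a path, move to each of the two neighbours with probability $1/2$.
- At an unused site, take one step along a shortest route to the used sites.

In the last two cases $\Delta t=0$, and the control has no effect.

Extend a function $w$ on the nodes to $\hat w$, linear along the paths and constant along the routes. Then $G^u\hat w(\hat v)=G^uw(v)/\nu$, and $G^u\hat w=0$ at all other sites. Each value of $\hat w$ is an average of values of $w$ at nodes within $O(h)$. This transfers (C1) and (C3).

For (C2), add $H^2j(n_l-j)/(2n_0^2)$ to $\hat\beta$ at the $j$-th site of each path. At an unused site, take the value at the next site plus $H^2$. The resulting function satisfies $G^u\beta\le C\Delta t-ch^2$ everywhere. Q.E.D.

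## III. A Scheme of First Order.

**Theorem 1.** *Let $d\ge2$ and assume (1). Let $a=\sigma\sigma^T$, where $\sigma(x)$ and $f(x,u)$ are Lipschitz in $x$, uniformly in $u$. For all small $h$ there is a scheme with $U(x)=U$ for which all conclusions of Lemma 1 hold, with $\varepsilon=O(h)$. In particular, if $B$ is Lipschitz and $V$ solves $(*)$ with $\|V\|<\infty$, then*

$$\max_{D_h}|V_h-V|\le Ch\,(\|V\|+\operatorname{Lip}B),$$

*and $O(h^{-2}\log h^{-1})$ Jacobi or Gauss–Seidel sweeps attain this accuracy from a bounded initial guess.*

**Remark.** The constants depend only on $d$, on $\|W\|$, and on the bounds and Lipschitz constants of $\sigma$ and $f$. They do not involve the least eigenvalue of $a$. The numbers of unknowns and of sweeps have the same orders as for the ordinary five-point Laplacian.

*Proof.* By Lemmas 1 and 2 it suffices to build networks satisfying (C1) with $\varepsilon=O(H)$, and (C2), with all constants independent of $H$. Put $A=a+HI$.

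### The case $d\ge3$.

Let $|z|_x=|(HA(x))^{-1/2}z|$. Then $c|z|/\sqrt H\le|z|_x\le|z|/H$. For a unit vector $\xi$, the function $(\xi^TA\xi)^{1/2}=(|\sigma^T\xi|^2+H)^{1/2}$ is Lipschitz and at least $\sqrt H$. Consequently

$$|y-x|_x\le R\quad\text{implies}\quad C_R^{-1}|z|_x\le|z|_y\le C_R|z|_x. \tag{3}$$

For small $\delta$, take a maximal set whose distinct points satisfy $\max(|v-v'|_v,|v-v'|_{v'})\ge\delta$. Adjoin the lattice $\ell\mathbb Z^d$, where $\ell=H\lceil H^{-1/2}\rceil$. Call these points the *main nodes*. Each point $y$ is within $\delta$ of a main node in the norm $|\cdot|_y$. By (3) and a comparison of volumes, each set $\{y:|y-x|_x\le R\}$ contains a bounded number of main nodes.

The uniform law on $[-\sqrt6,\sqrt6]^d$ has mean zero, covariance $2I$ and zero third moments. Its vector of moments of orders one to three is interior to the convex hull of the moment vectors of points of the cube. Otherwise some nonconstant polynomial would be at least its own mean throughout the cube. This vector is therefore interior to the hull for finitely many points $z_i$, and it remains in the hull when these points are moved slightly.

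Let $\zeta_0,\dots,\zeta_d$ be the vertices of a simplex containing all values of $f$. For a main node $v$, approximate the points $v+H\zeta_j+(HA(v))^{1/2}z_i$ by main nodes. If $\delta$ is small enough, we obtain a probability $\pi_{vj}$ on boundedly many main nodes $v'$, with $|v'-v|_v\le C$. It has mean $v+H\zeta_j$, covariance $2HA(v)$ and zero third central moments. By Taylor's formula,

$$\sum_{v'}\pi_{vj}(v')\phi(v')=\phi(v)+H\big(a:\nabla^2\phi+\zeta_j\cdot\nabla\phi\big)(v)+O(H^2)\|\phi\|. \tag{4}$$

We now carry out these jumps by short steps. Place junctions $(v,0),\dots,(v,d)$ at the position of $v$. From $v$, move to $(v,j)$ with probability equal to the $j$-th barycentric coordinate of $f(v,u)$, and let $t=H$. At all other nodes $t=0$.

Join $(v,j)$ to each $v'$ in the support of $\pi_{vj}$ by a straight path of $n=1+\lceil|v'-v|/H\rceil$ equal steps. The junction enters this path with probability proportional to $n\pi_{vj}(v')$. Inside the path the chain is a simple random walk.

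Also put a node at each point of $H\mathbb Z^d\setminus\ell\mathbb Z^d$. From it move by $\pm He_i$ with equal probabilities, where $i$ is the first coordinate that is not a multiple of $\ell$.

If a path starting at $v$ meets the ball of radius $H$ about $x$, then $|v-x|_x\le C$, by (3). Thus the ball meets boundedly many paths and contains boundedly many nodes.

Let $\phi_H=\phi$ at the main nodes, and let $\phi_H(v,j)$ be the left side of (4). Interpolate linearly on the paths, and multilinearly from $\ell\mathbb Z^d$ on the remaining nodes. All interpolation is over distances $O(\sqrt H)$, so $|\phi_H-\phi|\le CH\|\phi\|$. Away from the main nodes $G^u\phi_H=0$. At the main nodes (4) applies. This proves (C1).

To reduce the degrees, collect the incoming transitions of each node by a binary tree of deterministic moves. Except at main nodes, split the outgoing transitions by a binary tree of random moves. The new nodes have the position of the old one, and $\phi_H$ extends to them by averaging. All degrees are now at most $d+2\le2d$.

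The mean number of steps needed to reach a main node is $O(1/H)$ from anywhere. Indeed, before the trees are inserted it is $\sum\pi_{vj}n^2$ from a junction, and the other walks are on intervals of $O(H^{-1/2})$ steps. Multiplying this mean by $H^2$ gives a function $\beta$ satisfying (C2).

### The case $d=2$.

Links may no longer cross. We use meshes aligned with $A$ and join them along thin seams.

The function $r=(\operatorname{tr}A)^{1/2}$ is Lipschitz and at least $\sqrt H$, and $|\nabla A|\le Cr$. Fix a small $\kappa$. Take a maximal family of disjoint discs with centres $z_i$ and radii $\rho_i/4$, where $\rho_i=\kappa r(z_i)$. The open discs $Q_i$ with the same centres and radii $\rho_i$ cover the plane. The discs $10Q_i$ have bounded overlap, and $|A-A(z_i)|\le C\kappa r(z_i)^2$ on $10Q_i$.

*The meshes.* Use coordinates centred at $z_i$, along the eigenvectors of $A(z_i)$, with the larger eigenvalue first. On $10Q_i$,

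$$A=A_{11}(1,g)(1,g)^T+\mu e_2e_2^T,\qquad g=A_{12}/A_{11},\quad\mu\ge0.$$

Here $|g|\le C\kappa$, and $g$ has Lipschitz constant $O(1/r)$. Solve $\gamma_j'(s)=g(s,\gamma_j)$ with $\gamma_j(0)=jH$, for $|s|,|jH|\le2\rho_i$. The $i$-th mesh consists of the points $(lH,\gamma_j(lH))$, each linked to its four neighbours. By Gronwall's inequality, each link differs from $\pm He_1$ or $\pm He_2$ by at most $C\kappa H$.

At a mesh point $v$, two links are $\pm H(1,g(v))+O(H^2/r)$. Give each the rate $A_{11}/H^2$. The other two are $\pm d_\pm e_2$. Give them the rates $2\mu/(d_\pm(d_++d_-))$. These rates have first moment $O(r)$ and second moment $2A+O(H)$. Add non-negative rates of size $O(1/H)$, continuous in $u$, to make the first moment exactly $f(v,u)$.

Let $t$ be the reciprocal of the total rate, and let $q$ be $t$ times the rates. Then

$$t\ge cH^2,\qquad G^u\phi=t\big(L^u\phi+O(H)\|\phi\|\big). \tag{5}$$

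Only three derivatives of $\phi$ are used in (5).

*The seams.* Let $\Gamma=\bigcup\partial Q_i$. Keep a point of the $i$-th mesh if its distance from $\Gamma$ exceeds $H$ and $i$ is the least index of a disc containing it. The kept points are at least $0.9H$ apart. Enlarge them to a maximal set with this separation. All new points lie within $3H$ of $\Gamma$.

Form a Delaunay triangulation of this set. Its circumradii are at most $0.9H$ and its edges are at least $0.9H$, so its angles lie between $30^\circ$ and $120^\circ$. A mesh link farther than $5H$ from $\Gamma$ is an edge of the triangulation, since the closed disc having it as diameter contains no other point. Thus each mesh cell farther than $5H$ from $\Gamma$ consists of two triangles. Remove its diagonal.

Next, replace each node of degree more than four by a small polygon, whose vertices lie on the incident edges at distance $H/10$ from the node. These vertices have degree three. The resulting plane graph has degrees at most four and link lengths between $H/20$ and $2H$. The angles between consecutive links are at most $150^\circ$.

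Call a node *regular* if it is farther than $12H$ from $\Gamma$. A regular node retains its four mesh links, and we use the rule (5) there. The other nodes form the *seam*. The convex hull of the links at a seam node contains a disc of radius $cH$ about that node. So we can choose there a step with mean zero and covariance at least $cH^2I$. We use it for every $u$, with $t=0$.

*The barrier.* Put $\theta(s)=H(H^2+s^2)^{1/2}$ and $s_i=|x-z_i|-\rho_i$. Let $\chi_i$ be a cutoff at the scale $\rho_i$, equal to one for $|s_i|\le\rho_i/4$ and to zero for $|s_i|\ge\rho_i/2$. The function $b=-\sum\chi_i\theta(s_i)$ satisfies

$$|b|+|\nabla b|\le CH,\qquad\nabla^2b\le-\sum\chi_i\theta''(s_i)\nabla s_i\nabla s_i^T+C(H/r)I. \tag{6}$$

We have $\theta''\ge c$ for $|s|\le14H$, and $H/r\le\sqrt H$. At a regular node, the second moment of the rates is $O(r^2)$. Hence

$$G^ub\le-cH^2\ \text{ on the seam},\qquad G^ub\le CHt\ \text{ at regular nodes}. \tag{7}$$

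On the seam $G^u\phi\le CH^2\|\phi\|$. By (5) and (7), $\phi_H=\phi+C'\|\phi\|b$ satisfies (C1) with $\varepsilon=O(H)$, if $C'$ is large. A multiple of $b$ satisfies (C2). Q.E.D.

## IV. The Order Cannot Be Improved.

In this part $U$ is a single point, and the chain may make any step $hz$ with $z$ in a fixed finite set $S\subset\mathbb Z^d\setminus\{0\}$.

**Theorem 2.** *Suppose that, for some $x_0\in D$, the matrix $a(x_0)$ is not a non-negative combination of the $zz^T$, $z\in S$. Then there are $c>0$ and $d+1$ problems $(*)$, whose solutions are polynomials of degree at most two, with the following property. For all small $h$, every scheme has error at least $ch$ in one of these problems.*

**Remark.** For nearest neighbours, the hypothesis says only that $a$ is not diagonal throughout $D$. For any stencil, it is the hypothesis under which pointwise consistency is impossible. What it excludes is an error $o(h)$ at all sites.

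*Proof.* By separation, there is a symmetric $J$ with $J:a(x_0)>0$ and $z^TJz\le0$ on $S$. After subtracting a small multiple of $I$ and rescaling, we may suppose that $z^TJz\le-|z|^2$ on $S$. Let $\phi(x)=(x-x_0)^TJ(x-x_0)$.

Choose $k$ and $B$ so that the solutions are, in turn, $x_1,\dots,x_d$ and $\phi$. Let $X=(X_1,\dots,X_d)$ and $\Phi$ be corresponding solutions of (2). Thus $GX=\Delta t\,f$ and $G\Phi=\Delta t\,L\phi$.

Suppose that all errors are less than $ch$. For small $c$, each increment $\delta X=h(z+O(c))$ is nonzero and satisfies $\delta X^TJ\,\delta X\le-|\delta X|^2/2$. Put $s=\sum p\,|\delta X|^2>0$. Then

$$G[\phi(X)]\le\Delta t\,\nabla\phi(X)\cdot f-s/2,\qquad G|X-x_0|^2=2\Delta t\,(X-x_0)\cdot f+s.$$

Take a small closed ball about $x_0$, contained in $D$, on which $J:a\ge\alpha>0$. For a small fixed $\gamma>0$, the function $w=\Phi-\phi(X)-\gamma|X-x_0|^2$ satisfies

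$$Gw\ge\Delta t\,(2\alpha-Ch-C\gamma)+(1/2-\gamma)s>0$$

in the ball. But $w=-\gamma|x-x_0|^2+O(h)$. So its maximum over the sites of the ball and their neighbours is attained inside the ball, and $Gw\le0$ there. This is a contradiction. Q.E.D.

## V. Control of the Diffusion Matrix.

Now let $L^u=a(x,u):\nabla^2+f(x,u)\cdot\nabla$. Lemmas 1 and 2 are unchanged.

**Theorem 3.** *Let $d=2$, let $a(x,u)\ge0$ and $f(x,u)$ be continuous, and assume (1). For all small $h$ there is a five-point scheme for which (2) has a unique solution, obtainable by Jacobi or Gauss–Seidel iteration. If $(*)$ satisfies the comparison principle, or has a solution that is $C^2$ near $\bar D$, then $V_h$ converges to the solution locally uniformly in $D$.*

**Remark.** The theorem includes Pucci's equations, with any ratio of ellipticity. The sets $U(x)$ now vary with the site, and no rate is claimed.

The difficulty is that paths belonging to different controls cannot cross, and at a shared site the controller could begin one move and finish another. We write each matrix as a part of rank one plus a multiple of $I$. The first part is realized on disjoint slits. The second is imposed by shells around the slits, which the chain must cross.

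*Proof.* Given $\varepsilon$, we build networks that satisfy (C1)–(C3), with a fixed multiple of $\varepsilon$, for all small $H$. The theorem then follows from Lemmas 1 and 2, on letting $\varepsilon$ tend to zero slowly with $h$.

*Step 1: Freezing the coefficients.* Choose $n$ controls forming an $\varepsilon$-dense subset of $U$, and a square $\Omega$ whose interior contains $\bar D$. Divide $\Omega$ into squares so small that, in each, the coefficients for the chosen controls are within $\varepsilon$ of constants $a_j,f_j$ with

$$\tau_ja_j=\xi_j\xi_j^T+\mu_jI,\qquad|\xi_j|=1,\quad\tau_j>0,\quad0<\mu_1<\dots<\mu_n.$$

The numbering $u_1,\dots,u_n$ depends on the square. Put $L_j=a_j:\nabla^2+f_j\cdot\nabla$, $\mu_0=0$ and $\tau_0f_0=0$. Let $\eta$ be a further small number. Below, $C$ and $c$ may depend on the data just chosen, but not on $\eta$.

*Step 2: Cores, shells and slits.* The small squares are the *cores* of level $0$. Suppose that the cores of level $j\le n-1$ have been built. In each, take a smooth $\chi$ with $0\le\chi\le1$, supported in the interior and equal to one on a slightly smaller closed copy of the core. Call this copy the *inner part*.

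If $j\ge1$, the core is a disc. Draw equally spaced chords parallel to $\xi_j$ across the support of $\chi$. These are the *slits* of level $j$. Let $\omega$ be the function of the coordinate along their unit normal $\nu$ that vanishes on the lines of this equally spaced family and has $\omega''=-1$ between them. Make the spacing so small that, off the slits,

$$|\chi\omega|+|\nabla(\chi\omega)|\le\eta,\qquad\nabla^2(\chi\omega)\le-\chi\nu\nu^T+\eta I. \tag{8}$$

If $j<n-1$, fill nearly all of the inner part with finitely many disjoint closed discs of radii at most $\eta$, avoiding the slits. Divide each disc into a concentric core of level $j+1$ and a *shell*, with areas in the ratio $(1+2\mu_j):2(\mu_{j+1}-\mu_j)$. Because of this ratio, there is a radial $C^{1,1}$ function $g$, zero outside the disc, with

$$\nabla^2g=I\ \text{ in the core},\qquad(\mu_{j+1}-\mu_j)\Delta g=-1-2\mu_j\ \text{ in the shell}.$$

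By mollifying, we may take $g$ smooth, at the cost of discarding thin annuli from the core and the shell.

Summing over all the discs, put

$$m=\sum(\mu_{j+1}-\mu_j)g,\qquad w=\sum(\tau_{j+1}f_{j+1}-\tau_jf_j)g.$$

These functions and their gradients are $O(\eta)$, and their Hessians are bounded by $C$. In every shell $\Delta m=-1$. In a core of level $j$, outside the discs placed in it, $\nabla^2m=\mu_jI$ and $\partial_i\partial_lw=\delta_{il}\tau_jf_j$.

Let $\mathcal S$ be the union of the closed shells, $\mathcal P$ the union of the inner parts of level $n-1$, and $\mathcal R$ the rest of $\Omega$. We make the finitely many losses of area so small that the closure of $\mathcal R$ has area at most $\eta$.

*Step 3: An uncontrolled diffusion.* Let $\gamma=(\mu_n-\mu_{n-1})/(1+2\mu_{n-1})$. Choose $\mathcal A=E:\nabla^2+F\cdot\nabla$ with smooth coefficients, constant outside a bounded set, such that $cI\le E\le CI$, $|F|\le C$, and

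$$E=I,\quad F=-\Delta w\quad\text{on }\mathcal S;$$

$$E=\xi_n\xi_n^T+\gamma I,\quad F=\tau_nf_n-E:\nabla^2w\quad\text{on }\mathcal P.$$

On $\mathcal P$ we have $E+\mu_{n-1}(\operatorname{tr}E)I=\tau_na_n$.

Let $\|\phi\|=1$ and $\Phi=\phi+m\Delta\phi+w\cdot\nabla\phi$. Differentiating, we find

$$\begin{aligned}
&\mathcal A\Phi=O(\eta)\ \text{ on }\mathcal S,\qquad\mathcal A\Phi=O(1)\ \text{ on }\mathcal R,\qquad\mathcal A\Phi=\tau_nL_n\phi+O(\eta)\ \text{ on }\mathcal P,\\
&\partial_{\xi_j}^2\Phi=\tau_jL_j\phi+O(\eta)\ \text{ on the slits of level }j.
\end{aligned} \tag{9}$$

To absorb these errors we use two known facts. For a smooth positive $\rho$ on a closed disc, there is a smooth concave $\Psi$, zero on the boundary, with $\det\nabla^2\Psi=\rho$ [17]. It satisfies Aleksandrov's bound $\Psi\le C(\int\rho)^{1/2}$ [18, Lemma 9.2].

Take a disc containing $\Omega$ in its interior, with $\rho\ge1$ on $\mathcal R$ and $\int\rho\le2\eta$. By concavity, $|\Psi|+|\nabla\Psi|\le C\sqrt\eta$ on $\Omega$. Also $E:\nabla^2\Psi\le-c$ on $\mathcal R$. For small $\eta$, the function $\Theta=\eta^{1/8}m+\eta^{-1/4}\Psi$ is therefore $O(\eta^{1/8})$ on $\Omega$, and

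$$\begin{aligned}
&\mathcal A\Theta\le-\tfrac12\eta^{1/8}\ \text{ on }\mathcal S,\qquad\mathcal A\Theta\le-c\eta^{-1/4}\ \text{ on }\mathcal R,\\
&\mathcal A\Theta\le C\eta^{1/8}\ \text{ on }\mathcal P,\qquad\partial_{\xi_j}^2\Theta\le C\eta^{1/8}\ \text{ on the slits of level }j.
\end{aligned} \tag{10}$$

We now fix $\eta$, small enough for the inequalities below, and let $H\to0$.

*Step 4: The network.* Apply the plane construction of Part III to $\mathcal A$, with three changes.

1. Add to $\Gamma$ the lines containing the slits. For each line, add to $b$ the concave term $-\theta(\text{distance to the line})$.
2. Before enlarging the point set, put equally spaced points on each slit, with spacing between $0.9H$ and $H$. Consecutive points are joined in the Delaunay triangulation, because their diametral disc contains no other point.
3. When a node interior to a slit is replaced by a polygon, join the two vertices on the slit by a diameter.

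The graph is still plane, with degrees at most four. Each slit, except possibly within $H/10$ of its ends, is a straight path in it. Estimates (5) and (7) hold on $\Omega$, with $\mathcal A$ in place of $L^u$ and with constants that may depend on $\eta$. Write $t_0$ for the time in (5). Moreover $|b|=O(H)$ and $\nabla^2b\le O(H)I$ on $\Omega$.

At every node allow the control $u_n$, which makes the step just constructed. Its time is $t=\tau_nt_0$ at regular nodes of $\mathcal P$, and zero at all other nodes.

At each interior node of the path on a slit of level $j$, allow also the control $u_j$. It makes a step of mean zero to the two neighbours on the slit. Its time is $t=\tau_jt_1$, where $t_1\ge cH^2$ is half the variance of the step. For this control,

$$G\psi=t_1\big(\partial_{\xi_j}^2\psi+O(H)\big)\ \text{ for smooth }\psi,\qquad Gb\le O(H)\,t_1. \tag{11}$$

*Step 5: The three conditions.* Let $\lambda$ be large, depending on $\eta$ but not on $H$. Take $\phi_H=\Phi+\Theta+\lambda b$. For the control $u_n$ on the seam, (7) gives $G\phi_H\le0$. At regular nodes of $\mathcal S\cup\mathcal R$, the same inequality follows from (5), (7), (9) and (10). In the remaining cases, these estimates and (11) give $G^{u_j}\phi_H\le t\,(L_j\phi+C\eta^{1/8})$. This proves (C1).

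Every positive time is at least a constant times $H^2$. So the same estimates show that a large multiple of $\Theta+\lambda b$ satisfies (C2).

For (C3), take a chosen control $\bar u$ within $\varepsilon$ of $u_*$. In a square where $\bar u=u_j$ with $j<n$, let $Z_0$ be the sum of the functions $\chi\omega$ over the cores of level $j$. Put $Z_0=0$ in the other squares. Define

$$Z=\lambda_1Z_0+\Theta+\lambda b,$$

where $\lambda_1$ is the largest value of $2\tau_n/\gamma$. Then $|Z|\le\varepsilon$. Use $\bar u$ wherever it is allowed, and $u_n$ elsewhere. There are four cases.

- *A step along a slit, with control $\bar u$.* Here $Z_0=0$, and (10) and (11) give $GZ\le\varepsilon t$.
- *Any other step from a seam node.* No link from the node crosses a slit on which $Z_0$ has a corner. So $GZ_0=O(H^2)$, and (7) gives $GZ\le0$.
- *A regular node of $\mathcal S\cup\mathcal R$.* By (8), $\mathcal AZ_0\le C\eta$. Then (10) gives $GZ\le0$.
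- *A regular node of $\mathcal P$.* If $\bar u=u_n$, then $GZ\le\varepsilon t$. Otherwise the node lies in an inner part of level $j$, where $\chi=1$. Then (8) gives $\mathcal AZ_0\le-\gamma+C\eta$, and so $GZ\le-t$.

This proves (C3). Q.E.D.
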